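# Polynomial-Time Active Learning for Deterministic Bottom-up Nominal Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakanishi, Takata and Seki introduced deterministic bottom-up nominal tree automata (DBNTA) together with an active learning algorithm. The observation table of that algorithm can have factorially many orbits even when the target has a small transition table. We ask whether DBNTA can be learned in time polynomial in the number of orbits of the transition table and the size of the counterexamples. We prove that they can, for the equality symmetry, every fixed alphabet and every arity at least two. The algorithm is randomized, uses only membership and equivalence queries, and outputs the minimum DBNTA. No bound on the number of registers and no restriction on the local symmetries is assumed. For the analysis, we define the width of a local symmetry and show that an orbit of large width has many orbits of pairs.

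## 1 Introduction

Register automata [9] process an infinite alphabet by storing finitely many data values and comparing them with the input. Nominal automata [4] describe the same behavior by a group action. Their state sets are finite up to renaming of data values, and a state may be unchanged when the values it stores are permuted. These local symmetries make minimum automata exist. They also save space. A set of $k$ values can overlap another such set in $k+1$ ways, whereas two lists of $k$ distinct values can overlap in more than $k!$ ways. This matters for tree automata, whose transitions combine several states.

Angluin's algorithm [1] learns a finite automaton from membership and equivalence queries. Its extensions to finite tree automata [15, 6] run in time polynomial in the size of the transition table and of the counterexamples. Moerman et al. [10] extended Angluin's algorithm to nominal word automata, and Nakanishi, Takata and Seki [12] extended it to DBNTA. The analysis in [12] bounds how often the observation table is extended. It does not bound the size of the table, and Section 6 gives targets with $O(k^3)$ orbits of transitions for which the table has at least $k!$ orbits.

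Later bounds are also not polynomial in the number $k$ of registers. For word automata with $n$ orbits, Zhou [18] obtains $n^{O(k)}/k^k$ queries, without a bound on time. The learner of Fujinami [8] works with automata without local symmetries, and its bound on membership queries is factorial. Balachander et al. [2] obtain polynomial time for a restricted form of register word automata by using a third oracle, which tells the learner which values must be remembered. Frank et al. [7] learn tree automata with name binding, which are a different model.

In this paper, we ask whether the classical guarantee survives when transitions are counted by orbits: *can a DBNTA be learned in time polynomial in the size of its own transition table?* We give a positive answer for the equality symmetry and every arity $m\ge2$ (Theorem 3). The degree of the polynomial depends neither on the number of registers nor on $m$.

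The proof has two parts. We define a parameter $w\le k$, the *width*, in which a whole family of interchangeable registers counts only once or twice. We give a learner whose overhead is $(w+2)^{O((w+2)m)}$ (Theorem 2). This also applies to words, where it gives polynomial time for bounded width and any number of registers. Using permutation group theory, we show that $w^w$ is polynomially bounded in the number of orbits of pairs of states (Theorem 1). For $m\ge2$, the overhead is therefore polynomial in the size of the transition table.

The learner assumes that a state has certain symmetries until they are refuted, and it represents the state by a random tree that has them by construction. This use of randomness is in the spirit of self-correction [3]. We also borrow the analysis of a counterexample by successive replacements [14], the restriction to finitely many data values (see [7]), and the use of permutation group algorithms for register automata [11].

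## 2 Preliminaries

### 2.1 Nominal set

We work in the equality symmetry, with $G=\mathrm{Sym}(\mathbb N)$. Groups act on the right. We write $H_x$ for the stabilizer of $x$ in $H$, and $H^g=g^{-1}Hg$.

A set $C\subseteq\mathbb N$ *supports* $x$ if every permutation fixing $C$ pointwise fixes $x$. A $G$-set is *nominal* if each element has a finite support. Each element then has a least finite support $\mathrm{supp}(x)$. Every single orbit nominal set has a *support representation* $[\![C,S]\!]$, where $C$ is finite and $S\le\mathrm{Sym}(C)$ is the *local symmetry* [4]. The elements of $[\![C,S]\!]$ are the classes $Su$ of injections $u:C\to\mathbb N$.

### 2.2 Tree automaton

Fix a non-empty orbit finite nominal alphabet $A$, and let $p\ge1$ bound the sizes of the least supports of its letters. Trees are finite and ordered, have labels in $A$, and have at most $m$ children at each node. A *context* $e$ is a tree with one leaf replaced by a hole $\square$, and $e[t]$ is obtained by putting $t$ into the hole.

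A DBNTA consists of an orbit finite nominal set $Q$, an equivariant set $F\subseteq Q$, and equivariant functions $\delta_j:A\times Q^j\to Q$ for $0\le j\le m$. The state reached on a tree $t$ is $\delta(t)$, and $t$ is accepted if $\delta(t)\in F$. A DBNTA is written down by listing a support representation of each orbit of states, with generators for the local symmetry, and one transition from each orbit of transitions.

Let $U$ be the unknown recognizable language. It has a minimum DBNTA $\mathcal A_U=(Q,F,\delta)$, which is a homomorphic image of every reachable DBNTA for $U$ [12, Section 4]. The size of its transition table is
$$N=\text{the number of orbits of }\bigsqcup_{j=0}^m A\times Q^j .$$
A membership query asks whether a tree is in $U$. An equivalence query submits a DBNTA and receives either *yes* or a counterexample. Let $\ell$ bound the number of nodes of the counterexamples. The learner knows $A$ and $m$, but not $N$ or $\ell$. It can draw uniformly random integers from a given range.

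### 2.3 Permutation group

We use the following known results.

* **(P1)** A primitive group of degree $s$ that does not contain $\mathrm{Alt}(s)$ has order at most $4^s$ [13].
* **(P2)** Suppose that a subgroup of a finite product of non-abelian finite simple groups projects onto every factor. Then it is a direct product of groups $L_I$, where $I$ ranges over a partition of the factors. Each $L_I$ projects isomorphically onto the factors in $I$ and trivially onto the others [16].
* **(P3)** Alternating groups on two intersecting sets of size at least three generate the alternating group on the union. If exactly one point is moved by both $g$ and $h$, their commutator is a 3-cycle moving that point [5].
* **(P4)** Given generators of a permutation group, one can in polynomial time test membership, draw a uniform element, and express a member by a straight-line program in the generators. For an efficiently computable action, an orbit and generators of a stabilizer can be found in time polynomial in the input and the orbit size [17].

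## 3 Width of a local symmetry

Given $s$ disjoint pairs $\{\alpha_i,\beta_i\}$, let $\mathrm{Diag}(s)$ consist of the maps $\alpha_i\mapsto\alpha_{i\pi}$, $\beta_i\mapsto\beta_{i\pi}$ for $\pi\in\mathrm{Alt}(s)$. Let $\mathrm{Flip}(s)$ be generated by $\mathrm{Diag}(s)$ and the maps that exchange $\alpha_i$ and $\beta_i$ for an even number of indices $i$. It is the commutator subgroup of $\mathrm{Sym}(2)\wr\mathrm{Sym}(s)$. Both groups fix all points outside the pairs.

A group of the form $\mathrm{Diag}(8)$ is a *ladder*. Its pairs are its *rungs*, and its two non-trivial orbits are its *sides*.

**Definition 1.** A permutation group on a finite set is *elementary* if it is a ladder or is generated by one 3-cycle. It is *tame* if it is generated by elementary groups. We write $K(H)$ for the group generated by all elementary subgroups of $H$. The *width* of $[\![C,S]\!]$ is the number of orbits of $K(S)$ on $C$, fixed points included. The width of an orbit finite nominal set is the largest width of its orbits.

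**Lemma 1.** *Let $s\ge8$. A perfect group on $2s$ points that preserves a partition into pairs and induces $\mathrm{Alt}(s)$ on them is of the form $\mathrm{Diag}(s)$ or $\mathrm{Flip}(s)$.*

The proof is deferred to the Appendix.

**Lemma 2.** *A tame group $Y$ is a direct product of groups moving disjoint sets of points, each of the form $\mathrm{Alt}(s)$ with $s\ge3$, or $\mathrm{Diag}(s)$ or $\mathrm{Flip}(s)$ with $s\ge8$. Let $B(Y)$ be the set of points moved by the factors of the first form, and let $M(Y)$ be the set of pairs of the other factors. Every 3-cycle of $Y$ acts inside $B(Y)$. Every ladder of $Y$ acts inside $B(Y)$ or has all its rungs in $M(Y)$.*

*Proof.* By (P3), the 3-cycles of $Y$ generate $\prod_i\mathrm{Alt}(B_i)$ for disjoint sets $B_i$ of size at least three. The group $Y$ permutes these sets. Let $B$ be their union.

Suppose that a side $\Sigma$ of a ladder $P\le Y$ meets $B$. Then $\Sigma\subseteq B$. Since $P$ is primitive on $\Sigma$, the points of $\Sigma$ lie in one $B_i$ or in pairwise different ones. In the second case, an element of $P$ that cycles three rungs moves three of the $B_i$. This is impossible, as it moves only six points. Hence $\mathrm{Alt}(\Sigma)\le Y$. The same then holds for the other side, so $P\le\prod_i\mathrm{Alt}(B_i)$.

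The remaining ladders fix $B$ pointwise. Suppose that two of them, $P$ and $P'$, have rungs $b$ and $b'$ sharing exactly one point. Choose two further rungs of $P$ disjoint from $b'$. The three chosen rungs of $P$ meet at most six rungs of $P'$, including $b'$, so two further rungs of $P'$ avoid them. The elements that cycle these two triples move exactly one common point. By (P3) that point lies in $B$, a contradiction.

Thus the rungs of the remaining ladders are pairwise equal or disjoint. Join two such ladders if they share a rung. The ladders of one connected component generate a perfect group, which by (P3) induces the alternating group on their rungs. Lemma 1 completes the proof. ∎

Let $\overline Y$ consist of the permutations that preserve $M(Y)$ and each orbit of $Y$. Inspecting the three forms shows that $Y$ is the commutator subgroup of $\overline Y$. Hence *a tame group is determined by its orbits and its matching $M(Y)$*. If $Y$ has $w$ orbits, then $[\overline Y:Y]\le4^w$. Put
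$$\kappa(w)=(2w)^{2w}.$$

**Lemma 3.** *Let $Y\le\mathrm{Sym}(\Omega)$ be tame with $w\ge1$ orbits.*

1. *The index of $Y$ in its normalizer is at most $w!\,4^w\le\kappa(w)$.*
2. *At most $\kappa(w)$ tame subgroups of $\mathrm{Sym}(\Omega)$ contain $Y$.*

*Proof.* The normalizer permutes the orbits of $Y$ with kernel $\overline Y$, which proves the first claim.

Let $Y'\ge Y$ be tame. Its orbits are unions of orbits of $Y$, which leaves at most $w^w$ choices for them. The set covered by $M(Y')$ is also a union of orbits of $Y$. If a covered point is moved by $Y$, then by Lemma 2 its pair in $M(Y')$ is a pair of $M(Y)$. So $M(Y')$ is determined by saying which orbits of $Y$ are covered and how the covered fixed points are paired with each other. This leaves at most $(w+1)^w$ choices. ∎

**Lemma 4.** *A group of degree $d$ without elementary subgroups has order at most $8^d d^{d/3}$.*

This is derived from (P1) and (P2) in the Appendix.

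**Theorem 1.** *There is an absolute constant $c$ such that, if a single orbit nominal set $X$ has width $w$ and $X\times X$ has $r$ orbits, then $\kappa(w+2)\le(2r)^c$.*

*Proof.* Let $X=[\![C,S]\!]$. Every partial injection $f$ of $C$ equals $uv^{-1}$ for some injections $u,v:C\to\mathbb N$, and the class $SfS$ depends only on the orbit of $(Su,Sv)$. Hence there are at most $r$ such classes.

Let $K=K(S)$ have $j$ non-trivial orbits, and let $C_0$ be its set of $d$ fixed points. Then $w=j+d$. Since $K$ is normal in $S$, the group $S$ preserves $C_0$ and permutes the $j$ orbits.

Choose three points in each non-trivial orbit. To a permutation $f$ of these $3j$ points, assign the $j\times j$ matrix that counts the points sent from each orbit to each orbit. The permutations with a given matrix form one double coset of $\mathrm{Sym}(3)^j$, so there are at most $36^j$ of them. The class $SfS$ determines the matrix up to reordering rows and columns. Therefore
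$$r\ \ge\ \frac{(3j)!}{36^j\,j!^2}\ \ge\ \frac{j!}{36^j}.\tag{1}$$

Let $T$ be the subgroup of $S$ that fixes $C\setminus C_0$ pointwise. It has no elementary subgroup. The quotient $S/T$ embeds in the normalizer of $K$ in $\mathrm{Sym}(C\setminus C_0)$. By Lemmas 3 and 4,
$$|S|/|K|\le 8^d d^{d/3}\,j!\,4^j .$$
Since $K$ fixes $C_0$ pointwise, this also bounds the order of the group induced by $S$ on $C_0$. Counting the classes of permutations of $C_0$ gives
$$r\ \ge\ \frac{d!}{64^d\,d^{2d/3}\,j!^2\,16^j}.\tag{2}$$

By (1), $j\log j=O(\log 2r)$. With $d!\ge(d/3)^d$, inequality (2) then gives $d\log d=O(\log2r)$. Hence $\log\kappa(w+2)=O(\log 2r)$. ∎

## 4 Rows and conjectures

From now on, $w$ is the width of $Q$. A run of the learner has a parameter $n\ge m$. We call $n$ *sufficient* if
$$n\ge\max\{N,\ \ell,\ \kappa(w+2)^m\}.$$
Put $D=\{1,\dots,4mpn\}$ and $\Gamma=\mathrm{Sym}(D)$. The group $\Gamma$ has at most $|D|^{16}$ elementary subgroups. All tame groups below are subgroups of $\Gamma$, and all trees and contexts used in a run are supported by $D$.

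For a nominal set $X$, let $X_D$ be the set of its elements supported by $D$. Two elements of $X_D$ in one $G$-orbit lie in one $\Gamma$-orbit.

**Definition 2.** The learner keeps a list $\mathcal E$ of *columns* $(Y_i,e_i)$, where $Y_i$ is a tame group and $e_i$ is a context. The *positions* of a tame group $Y$ are

* the symbol $0$, whose context is $\square$, and
* the pairs $(i,Y_ig)$ with $g\in\Gamma$ and $Y_i^g=Y$, whose context is $e_ig$.

A *row* is a pair $x=(Y,f)$, where $f$ maps the positions of $Y$ to $\{0,1\}$. A *left-hand side* is a tuple $\tau=(a,x_1,\dots,x_j)$ of a letter $a\in A_D$ and $j\le m$ rows.

Since $Y_ig=gY$, the context of a position is determined up to the action of $Y$. A permutation $h\in\Gamma$ fixes $0$ and sends $(i,Y_ig)$ to the position $(i,Y_igh)$ of $Y^h$. Thus $\Gamma$ acts on rows, and $Y$ fixes every row $(Y,f)$.

**Lemma 5.** *Let $\tau,\tau'$ be left-hand sides whose groups have at most $w'$ orbits. In time polynomial in $|D|$, $|\mathcal E|$ and $\kappa(w')^m$, one can list the positions of these groups, find $g\in\Gamma$ with $\tau g=\tau'$ if there is one, and find generators of $\Gamma_\tau$.*

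See the Appendix for the proof.

**The conjecture.** Let $\Delta$ be a $\Gamma$-equivariant partial function from left-hand sides to rows. Assume that every row occurring in its domain is also a value. Assume also that every value is fixed by $\mathrm{Sym}(D\setminus C_0)$ for some $C_0$ of size at most $pn$. We define a DBNTA $\mathcal A(\Delta)$.

For a value $x$, the $\Gamma_x$-conjugates of $\mathrm{Sym}(D\setminus C_0)$ move pairwise intersecting sets. They therefore generate the symmetric group on an orbit $D\setminus C$ of $\Gamma_x$, where $C\subseteq C_0$. Hence $\Gamma_x=S\times\mathrm{Sym}(D\setminus C)$ for some $S$, and we identify the $\Gamma$-orbit of $x$ with $[\![C,S]\!]_D$. The states of $\mathcal A(\Delta)$ are the elements of these sets $[\![C,S]\!]$, one set for each orbit of values, and a rejecting sink. The orbit of $(Y,f)$ is accepting if $f(0)=1$.

A tuple of a letter and at most $m$ states has a support of size at most $p+mpn\le|D|/2$, so every orbit of tuples has a member supported by $D$. If $\Delta(\tau)=x$, then $\mathrm{Sym}(D\setminus\mathrm{supp}(\tau))$ preserves $\mathrm{supp}(x)$, which has fewer than $|D|/2$ points. Hence $\mathrm{supp}(x)\subseteq\mathrm{supp}(\tau)$. Every element of $G$ that maps $\mathrm{supp}(\tau)$ into $D$ agrees on this set with an element of $\Gamma$. It follows that $\Delta$ extends to a $G$-equivariant partial function. All other transitions go to the sink.

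**Types.** The next notion is used only in the analysis. A *type* is a pair $\sigma=(Y,qY)$, where $q\in Q_D$ and $Y$ is a tame group containing $K(\Gamma_q)$. It describes a state of $\mathcal A_U$ that is known only up to $Y$.

The group $\Gamma_q$ is the product of a local symmetry and $\mathrm{Sym}(D\setminus\mathrm{supp}(q))$. So $K(\Gamma_q)$, and hence $Y$, has at most $w+2$ orbits on $D$.

**Lemma 6.** *Let $n$ be sufficient.*

1. *The tuples $(a,\sigma_1,\dots,\sigma_j)$ of a letter in $A_D$ and $j\le m$ types form at most $n^2$ orbits under $\Gamma$.*
2. *The pairs of types having the same group form at most $n^5$ orbits under $\Gamma$.*

*Proof.* The tuples $(a,q_1,\dots,q_j)$ form at most $N$ orbits. For each representative, Lemma 3(2) leaves at most $\kappa(w+2)^m\le n$ choices of groups. This proves the first claim, and also shows that the types form at most $n^2$ orbits.

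The types with group $Y$ in one orbit are permuted transitively by the normalizer of $Y$ and are fixed by $Y$. By Lemma 3(1) there are at most $n$ of them. So each group belongs to at most $n^3$ types, and the second claim follows. ∎

## 5 Learning algorithm

We build *random trees* by two operations. The random tree $a(\rho_1,\dots,\rho_j)$ has independent subtrees $\rho_i$. The random tree $\nu Y$ is obtained by applying an independent uniform element of $Y$ to an outcome of $\nu$. Outcomes are stored together with the random choices that produced them. For a fixed or independently random context $e$, put
$$\chi(e,\rho)=\Pr[\,e[\rho]\in U\,].$$
A context *separates* two trees if it puts exactly one of them into $U$. We use the parameters
$$\gamma=\frac1{40m},\qquad\theta=\frac{\gamma^2}{4|D|^{16}},$$
and a sample size $R$ that is chosen later.

Besides $\mathcal E$, the learner keeps two $\Gamma$-invariant sets, each stored by orbit representatives.

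* $\mathcal W$ is a set of *refutations* $(\tau,P,g,e,b,\nu)$. Here $P$ is elementary and $g\in P$. The random tree $\nu$ was built for $\tau$, and gave the answer $b\in\{0,1\}$ in the context $e$ and $1-b$ in $eg^{-1}$. We then say that $P$ is *refuted* for $\tau$.
* $\Delta$ is a set of *rules* $(\tau,x,\nu)$, where $\nu$ is the random tree from which the row $x$ was computed. Ignoring the third components gives the partial function that defines $\mathcal A(\Delta)$.

---

**Algorithm 1.** One run with parameter $n$.

1. Let $\mathcal E$, $\mathcal W$ and $\Delta$ be empty.
2. Ask an equivalence query with $\mathcal A(\Delta)$. If the answer is *yes*, stop. Otherwise let $t$ be the counterexample. Abort if $t$ has more than $n$ nodes, and otherwise rename its data values into $D$.
3. Visit the nodes $v$ of $t$, children first. If $v$ has label $a$ and children $v_1,\dots,v_j$, do the following.

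   (a) Put $\tau_v=(a,x_{v_1},\dots,x_{v_j})$ and $\nu_v=a(\rho_{v_1},\dots,\rho_{v_j})$.

   (b) For each $P$ refuted for $\tau_v$, take one refutation $(\tau_v,P,g,e,b,\nu)$. If $\mathrm{Test}(v,e)\ne b$, go to $\mathrm{Split}(v,\nu,e)$. If $\mathrm{Test}(v,eg^{-1})\ne1-b$, go to $\mathrm{Split}(v,\nu,eg^{-1})$.

   (c) Let $Y_v$ be generated by the elementary groups not refuted for $\tau_v$. Put $\rho_v=\nu_vY_v$.

   (d) For each position of $Y_v$, with context $e$, draw $R$ outcomes $z$ of $\rho_v$ and ask whether $e[z]\in U$. At the root, add the outcome $t$ to the sample for position $0$. If two outcomes $z,z'$ in a sample get different answers, go to $\mathrm{Repair}(v,e,z,z')$. Otherwise the answers define a row $x_v=(Y_v,f)$.

   (e) Unless $\Delta$ has a rule $(\tau_v,x_v,\cdot)$, add the orbit of $(\tau_v,x_v,\nu_v)$. If $\Delta$ now has a rule $(\tau_v,x,\nu)$ with $x\ne x_v$, take the context $e$ of a position where $x$ and $x_v$ differ. Go to $\mathrm{Split}(v,\nu,\eta)$, where $\eta$ is the random context $ey^{-1}$ for uniform $y\in Y_v$.
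4. Go to step 2.

---

In (d), $t$ is the outcome in which every random permutation is the identity. Repair and Split never return to their caller. They end by emptying $\Delta$ and going to step 2. Hence all current rules were made with the current $\mathcal W$, and the two rows compared in (e) have the same group.

**Test$(v,e)$.** Draw $R$ outcomes $u$ of $\nu_v$ and ask whether $e[u]\in U$. The caller may add one outcome to the sample. If all answers agree, return the common answer. Otherwise $e$ separates two outcomes $a(z_1,\dots,z_j)$ and $a(z'_1,\dots,z'_j)$. Replacing the subtrees one at a time, find $i$ such that
$$e'=e[a(z'_1,\dots,z'_{i-1},\square,z_{i+1},\dots,z_j)]$$
separates $z_i$ and $z'_i$. Go to $\mathrm{Repair}(v_i,e',z_i,z'_i)$.

**Repair$(v,e,z,z')$.** Write $z=uy$ and $z'=u'y'$, with outcomes $u,u'$ of $\nu_v$ and $y,y'\in Y_v$. Call $\mathrm{Test}(v,ey^{-1})$ with $u$ added, and $\mathrm{Test}(v,ey'^{-1})$ with $u'$ added. If both calls return, their answers differ by the equivariance of $U$. So the pair $(e_0,g)=(ey^{-1},\,y'y^{-1})$ has the following property:

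> Test has returned different answers for $e_0$ and $e_0g^{-1}$.

Express $g$ by a straight-line program in the elements of the elementary groups not refuted for $\tau_v$. Descend through the program, preserving the property:

* If $g=g_1g_2$, call $\mathrm{Test}(v,e_0g_2^{-1})$. One of $(e_0,g_2)$ and $(e_0g_2^{-1},g_1)$ has the property.
* If $g=h^{-1}$, then $(e_0h,h)$ has the property.

At the end, $g$ lies in an unrefuted elementary group $P$. Add the orbit of $(\tau_v,P,g,e_0,b,\nu_v)$ to $\mathcal W$, where $b$ is the answer for $e_0$. Empty $\Delta$ and go to step 2.

A test that does not return starts a Repair at a strictly lower node. So once a Repair has started, exactly one orbit of refutations is eventually added.

**Split$(v,\nu,\eta)$.** Write $\nu_v=a(\rho_1,\dots,\rho_j)$ and $\nu=a(\rho'_1,\dots,\rho'_j)$. For each $i$, draw $R$ outcomes $e$ of the random context
$$\eta_i=\eta[a(\rho'_1,\dots,\rho'_{i-1},\square,\rho_{i+1},\dots,\rho_j)].$$
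For each of them, estimate $\chi(e,\rho_i)$ and $\chi(e,\rho'_i)$ from $R$ samples each. Choose $(i,e)$ with the largest estimated *gap* $|\chi(e,\rho_i)-\chi(e,\rho'_i)|$, and append the column $(Y_{v_i},e)$ to $\mathcal E$. Empty $\mathcal W$ and $\Delta$, and go to step 2.

### Correctness and minimality

Whenever step 2 is reached, $\Delta$ is a function because of (e), and the rows in its domain are values. By induction on $v$, a permutation fixing the data values of the subtree at $v$ fixes $\tau_v$, and hence fixes $x_v$. So the assumptions of Section 4 hold and $\mathcal A(\Delta)$ is defined.

**Lemma 7.** *Suppose that $\mathcal A(\Delta)$ recognizes $U$. Then its states other than the sink are reachable and are mapped to distinct states of $\mathcal A_U$. This holds for every $n$ and all random choices.*

*Proof.* Consider a node $v$ that contributed a current rule. Since $Y_v$ fixes $x_v$, induction shows that $\mathcal A(\Delta)$ evaluates every outcome of $\nu_v$ and of $\rho_v$ to $x_v$. All these outcomes therefore reach a single state $q$ of $\mathcal A_U$. In particular $Y_v$ fixes $q$, so $Y_v\le K(\Gamma_q)$. The tests passed in (b) show that every refuted group moves $q$, so $K(\Gamma_q)\le Y_v$.

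The entry of $x_v$ at a position says whether its context leads from $q$ to acceptance. Thus $x_v$ is recovered from $q$ by an equivariant rule that does not depend on $v$. This proves the claim for the states supported by $D$, and any two states can be moved into $D$ simultaneously. ∎

Only the sink can be redundant. The learner deletes it if it is unreachable. If another state also leads to acceptance in no context, that state is unique, and the learner merges the two. Both conditions are checked by a graph search on the listed orbits of transitions. The result is $\mathcal A_U$.

### Termination

Call a run *reliable* if the following conditions hold.

* Whenever a sample from $\rho$ in Test or in (d) unanimously gives $b$ in a context $e$, we have $|\chi(e,\rho)-b|\le\theta$.
* Every estimate of a probability in Split has error at most $\gamma$.
* Whenever an outcome of $\eta_i$ has gap at least $10\gamma$ with probability at least $10\gamma$, Split draws such an outcome.

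All samples are fresh. So, conditioned on the past, each instance of a condition fails with probability at most $2\exp(-\theta R)$. For the second condition, this follows from Hoeffding's inequality.

For $\sigma=(Y,qY)$, let $\chi(e,\sigma)$ be the fraction of the states in $qY$ from which $e$ leads to acceptance. It is unchanged when an element of $Y$ is applied to $e$. If the distribution of $\rho$ is $Y$-invariant, then
$$\chi(e,\rho)=\mathbb E_{z\sim\rho}\ \chi\bigl(e,(Y,\delta(z)Y)\bigr).\tag{3}$$

A type $\sigma$ with group $Y$ *matches* the row $(Y,f)$ if, at each position, the value of $f$ is within $\gamma$ of $\chi(e,\sigma)$, where $e$ is the context of the position. A type matches at most one row. A random tree $\rho$ *realizes* $x=(Y,f)$ if it is $Y$-invariant and, with probability at least $1-\gamma$ over $z\sim\rho$, the pair $(Y,\delta(z)Y)$ is a type that matches $x$. Both relations are equivariant.

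**Lemma 8.** *Consider a reliable run with sufficient $n$, at a time when $|\mathcal E|\le n^5$. If (b) is completed at $v$, then $Y_v$ has at most $w+2$ orbits. If (d) is completed, then $\rho_v$ realizes $x_v$.*

*Proof.* Draw $u\sim\nu_v$ and put $q=\delta(u)$. With probability at least $1-2\theta|D|^{16}\ge1-\gamma/2$, the tree $u$ gives the returned answer in every context tested in (b). In that case, each refuted group contains an element $g$ such that some context separates $u$ and $ug$. So no refuted group fixes $q$, and $K(\Gamma_q)\le Y_v$. Thus $(Y_v,qY_v)$ is a type, which proves the first claim.

By Lemma 3(1), $Y_v$ has at most $1+n|\mathcal E|\le2n^6$ positions. Fix one, with context $e$ and entry $b\in\{0,1\}$. By (3) and reliability, the expectation of $|\chi(e,(Y_v,qY_v))-b|$ is at most $\theta$. By Markov's inequality, this quantity exceeds $\gamma$ with probability at most $\theta/\gamma$. The sum over all positions is at most $2n^6\theta/\gamma\le\gamma/2$. Finally, $u$ and $uy$ give the same pair for every $y\in Y_v$. ∎

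Consequently, in each stored rule or refutation, the subtrees of $\nu$ realize the corresponding rows of $\tau$. This property does not involve $\mathcal W$, so it remains true when refutations are added.

A *round* is the processing of one counterexample.

**Lemma 9.** *A reliable run with sufficient $n$ stops after at most*
$$J=(n^5+1)\,(n^2|D|^{16}+1)\,(n^2+1)$$
*rounds, and always has $|\mathcal E|\le n^5$.*

*Proof.* We first count the calls of Split. Call two types $\sigma,\sigma'$ with the same group *close* if $|\chi(e,\sigma)-\chi(e,\sigma')|\le2\gamma$ for the context $e$ of every position. This relation is $\Gamma$-invariant and can only shrink when a column is added.

Consider a call made while $|\mathcal E|\le n^5$. Whether it comes from (b) or from (e), reliability gives
$$|\chi(\eta,\nu_v)-\chi(\eta,\nu)|\ge1-2\theta\ge\tfrac12 .$$
Replace the subtrees one at a time. For some $i$ we get $|\chi(\eta_i,\rho_i)-\chi(\eta_i,\rho'_i)|\ge1/(2m)=20\gamma$. An outcome of this $\eta_i$ then has gap at least $10\gamma$ with probability at least $10\gamma$. By reliability, the pair $(i,e)$ chosen by Split has estimated gap at least $8\gamma$ and true gap at least $6\gamma$.

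For the chosen $i$, both $\rho_i$ and $\rho'_i$ realize $x_{v_i}$. In (3), conditioning on a matching type changes each of the two expectations by at most $\gamma$. So there are types $\sigma,\sigma'$, both matching $x_{v_i}$, with
$$|\chi(e,\sigma)-\chi(e,\sigma')|\ge4\gamma .$$
They are close before the new column is added and not close afterwards. Each call thus removes an orbit of close pairs. By Lemma 6(2), there are at most $n^5$ calls.

Now consider a period in which $\mathcal E$ does not change. By Lemma 8, every row that is computed is matched by some type. The left-hand sides that occur therefore lie in an equivariant image of a subset of the tuples in Lemma 6(1), and so lie in at most $n^2$ orbits. A completed Repair refutes a new orbit of pairs $(\tau,P)$. Hence at most $n^2|D|^{16}$ rounds of the period end in Repair.

Finally, consider a round that reaches step 4. The entry at position $0$ of the row at the root says whether $t\in U$. If no rule had been added in the round, the conjecture would have evaluated $t$ to this row, and $t$ would not have been a counterexample. So the round adds an orbit to the domain of $\Delta$. This can happen at most $n^2$ times in succession. ∎

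### Running time analysis

**Theorem 2.** *Fix an alphabet $A$ over the equality symmetry. There is a randomized learner that, given $m\ge1$ and $0<\zeta\le1/2$, never outputs anything other than $\mathcal A_U$, and with probability at least $1-\zeta$ outputs it within time polynomial in*
$$N,\quad\ell,\quad\kappa(w+2)^m\quad\text{and}\quad\log(1/\zeta).$$

*Proof.* Consider a run with sufficient $n$, for as long as it is reliable. It has at most $J$ rounds. Each context used in a round arises from $\square$ or a stored context by renaming and by adding at most $2n$ nodes. So all queried trees have polynomial size. The groups in rows have at most $w+2$ orbits by Lemma 8, so the operations of Lemma 5 take time polynomial in $n$.

In (b), we use Lemma 5 to move each stored refutation to $\tau_v$ where possible. We then compute the orbit of its elementary group under $\Gamma_{\tau_v}$, which has at most $|D|^{16}$ members. In (e), we move the stored rules in the same way and apply the generators of $\Gamma_{\tau_v}$ to $x_v$. Sampling and straight-line programs are provided by (P4).

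To write down $\mathcal A(\Delta)$, we obtain the support representations from the stabilizers of the values. Including tuples that contain the sink, there are at most $2^{m+1}n^2\le2n^3$ orbits of transitions. To list them, start with one tuple for each choice of orbits of the components. Repeatedly apply a transposition of $D$ to one component, and keep one tuple from each orbit found. Since the transpositions generate $\Gamma$ and are closed under conjugation, this finds every orbit.

The time, and hence the number of instances of the reliability conditions, is thus bounded by a polynomial in $n$ and $R$. Each instance fails with probability at most $2\exp(-\theta R)$. So for a suitable $R$, polynomial in $n$ and $\log(1/\zeta)$, the run is reliable with probability at least $1-\zeta$. It then stops within an explicit polynomial time bound.

The learner performs runs with $n=2m,4m,8m,\dots$. It also aborts a run that exceeds this time bound or meets an instruction that cannot be carried out. Since $m<N$, the first sufficient $n$ is at most $2\max\{N,\ell,\kappa(w+2)^m\}$. By Lemma 7, any run that receives *yes* yields $\mathcal A_U$. ∎

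**Theorem 3.** *Fix an alphabet $A$ over the equality symmetry. For every $m\ge2$, the minimum DBNTA of an unknown recognizable language is learned from membership and equivalence queries, with probability at least $1-\zeta$, in time polynomial in $N$, $\ell$ and $\log(1/\zeta)$. The polynomial depends only on $A$.*

*Proof.* Two initial equivalence queries deal with the empty and the full language. For any other language, $Q\times Q$ has $r\ge2$ orbits. Grouping the coordinates of $Q^m$ in pairs gives
$$N\ge r^{\lfloor m/2\rfloor}\ge(2r)^{m/6}.$$
Theorem 1, applied to an orbit of largest width, gives $\kappa(w+2)^m\le(2r)^{cm}\le N^{6c}$. Now apply Theorem 2. ∎

For $m=1$, Theorems 1 and 2 give time polynomial in $N$, $\ell$, $\log(1/\zeta)$ and the number of orbits of $Q\times Q$.

## 6 Example

Let $A=\mathbb N$ and $m=2$, and let $U_k$ consist of the trees with at most $k$ distinct labels. The minimum DBNTA has a dead state and one state for each non-empty set of at most $k$ values. Its width is at most two. The orbit of a tuple $(a,X,X')$ is determined by the sizes of $X\cap X'$, $X\setminus X'$ and $X'\setminus X$, and by which of these sets, if any, contains $a$. Hence $N=O(k^3)$, and $U_k$ is learned in time polynomial in $k$ and $\ell$.

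In the algorithm of [12], every state is represented by a tree in the table. The final table thus contains a tree $s$ with exactly $k$ distinct labels. It also has a row for $a(s,s\pi)$ for every permutation $\pi$ of these labels. These trees lie in $k!$ different orbits, whatever counterexamples the teacher gives.

We describe the beginning of a run of Algorithm 1 for $k=1$. Suppose that the first counterexample is the leaf $1$. Nothing is refuted, so its group is $\mathrm{Alt}(D)$, and the learner sends all leaves to one accepting state. Suppose that the next counterexample is $1(1)$. At the root, $\nu_v$ is $1(d)$ for uniform $d\in D$, and most of its outcomes are rejected. With high probability, Repair is therefore passed down to the leaf, where it refutes an elementary group moving $1$. Such groups form two orbits under $\Gamma_1$, one of 3-cycles and one of ladders. Once both are refuted, the group of the leaf is $\mathrm{Alt}(D\setminus\{1\})$, and its state remembers its label.

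A second example shows why ladders are included. Let the letters be two-element sets, and accept the trees whose distinct labels form a matching with at most $k$ edges. The live states are matchings. Their local symmetries $\mathrm{Sym}(2)\wr\mathrm{Sym}(s)$ contain no 3-cycle, so without ladders the width would be $2k$. With ladders it is at most $14$. An orbit of pairs of matchings is a multiset of alternating paths and cycles, with a bounded number of shapes of each size. So for $m=2$ the transition table has only $2^{O(\sqrt k)}$ orbits, and an overhead exponential in $k$ would not be polynomial in $N$.

## 7 Conclusion

We showed that DBNTA of arity at least two over the equality symmetry are learnable in randomized time polynomial in the number of orbits of their transition tables and the size of the counterexamples. The proof replaces the number of registers by the width, and bounds the width by counting orbits of pairs of states.

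The degree of the polynomial is large, and we made no attempt to reduce it. The measure $N$ counts the complete transition table, including transitions to a dead state. We do not know whether randomness can be avoided. It also remains open which of the other data symmetries considered in [12] admit a similar bound.

## Appendix

**Lemma 1.** *Let $s\ge8$. A perfect group on $2s$ points that preserves a partition into pairs and induces $\mathrm{Alt}(s)$ on them is of the form $\mathrm{Diag}(s)$ or $\mathrm{Flip}(s)$.*

*Proof.* Call the group $Z$. Being perfect, it is contained in $\mathrm{Flip}(s)$. The kernel $V$ of its action on the pairs is an $\mathrm{Alt}(s)$-invariant subspace of $\mathbb F_2^s$.

Suppose that $V$ contains a non-constant vector. Take three coordinates on which it is not constant, and add the vector to its image under a 3-cycle of them. The sum has weight two. So $V$ contains all vectors of even weight, and $Z=\mathrm{Flip}(s)$.

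Otherwise $Z_\alpha\cap V$ is trivial for every point $\alpha$. The group $Z_\alpha$ has index at most two in the stabilizer of the pair of $\alpha$, so it maps isomorphically onto $\mathrm{Alt}(s-1)$. Inside $Z_\alpha$, the stabilizer of a second pair is $\mathrm{Alt}(s-2)$. This group has no subgroup of index two, so it fixes both points of that pair. Hence $Z_\alpha$ has two orbits on the points of the other pairs, and each orbit meets each of these pairs once.

Call points $\beta,\beta'$ *aligned* if they lie in one orbit of $Z_\alpha$, where $\alpha$ is outside their pairs. This does not depend on $\alpha$. Indeed, for a second choice $\alpha'$, the group $Z_\alpha\cap Z_{\alpha'}$ contains an element sending the pair of $\beta$ to that of $\beta'$. For either choice, the points are aligned exactly when this element sends $\beta$ to $\beta'$.

Any three points can be compared using one $\alpha$. So alignment is a $Z$-invariant equivalence relation with two classes, each meeting every pair once. A perfect group preserves both classes, and therefore $Z=\mathrm{Diag}(s)$. ∎

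**Lemma 4.** *A group of degree $d$ without elementary subgroups has order at most $8^d d^{d/3}$.*

*Proof.* For such a group $T$, let $\mu(T)$ be the number of points it moves. Let $\Phi(T)=\prod_\alpha|\alpha T|$, the product being over all points. Since $\Phi(T)\le d^d$, it suffices to prove
$$|T|\le8^{\mu(T)}\,\Phi(T)^{1/3}.$$
We use induction on $|T|$. The inequality is clear for the trivial group.

*Case 1: some orbit $O$ has a system of $s\ge2$ blocks of size at least three.* The kernel $T_0$ of the action on these blocks has index at most $s!\le s^{|O|/3}$. Moreover $\Phi(T_0)\le\Phi(T)/s^{|O|}$. Apply the induction hypothesis to $T_0$.

If Case 1 does not apply, choose a system of maximal proper blocks in each non-trivial orbit $O$. There are $s_O\ge2$ blocks, of size one or two, and $T$ acts primitively on them.

*Case 2: for some $O$, either $s_O\le7$ or the group induced on the blocks does not contain $\mathrm{Alt}(s_O)$.* That group has order at most $4^{s_O}$, by (P1) or because $s!\le4^s$ for $s\le7$. So the pointwise stabilizer of $O$ has index at most $2^{s_O}4^{s_O}\le8^{|O|}$. It moves at most $\mu(T)-|O|$ points, and the induction hypothesis applies to it.

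*Case 3: neither case applies.* Let $\varphi:T\to\prod_O\mathrm{Sym}(s_O)$ be the action on all the blocks, and put $L=\varphi(T)\cap\prod_O\mathrm{Alt}(s_O)$. The kernel of $\varphi$ has order at most $2^{\mu(T)/2}$, and $L$ has index at most $2^{\mu(T)/8}$ in $\varphi(T)$. So $|T|\le2^{\mu(T)}|L|$.

The group $L$ contains the commutator subgroup of $\varphi(T)$ and hence projects onto every factor $\mathrm{Alt}(s_O)$. By (P2), $L=\prod_IL_I$. Fix $I$, let $L_I\cong\mathrm{Alt}(s)$, and let $\Omega_I$ be the union of the orbits in $I$. We claim that $|\Omega_I|\ge3s$.

Let $Z$ be the last term of the derived series of $\varphi^{-1}(L_I)$. It is perfect and maps onto $L_I$. Outside $\Omega_I$ it preserves every block, so it acts there as an abelian group, and hence trivially. If $|\Omega_I|<3s$, one of the following holds.

* $\Omega_I$ is one orbit of size $s$. Then $Z=\mathrm{Alt}(s)$.
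* $\Omega_I$ consists of two orbits of size $s$. Then $Z=\mathrm{Diag}(s)$, since for $s\ge8$ every automorphism of $\mathrm{Alt}(s)$ is induced by a permutation.
* $\Omega_I$ is one orbit of size $2s$. Then Lemma 1 applies to $Z$.

In each situation $T$ has an elementary subgroup, which proves the claim. Every orbit in $I$ has at least $s$ points, so
$$|L_I|\le s^s\le\prod_{\alpha\in\Omega_I}|\alpha T|^{1/3}.$$
Multiplying over $I$ gives $|L|\le\Phi(T)^{1/3}$. ∎

**Lemma 5.** *Let $\tau,\tau'$ be left-hand sides whose groups have at most $w'$ orbits. In time polynomial in $|D|$, $|\mathcal E|$ and $\kappa(w')^m$, one can list the positions of these groups, find $g\in\Gamma$ with $\tau g=\tau'$ if there is one, and find generators of $\Gamma_\tau$.*

*Proof.* The matching of a tame group is found by testing which elementary groups it contains. We have $Y_i^g=Y$ exactly when $g$ carries the orbits and the matching of $Y_i$ to those of $Y$. For each bijection between the two sets of orbits, the permutations $g$ inducing it form at most one coset of $\overline{Y_i}$. This coset is found by matching points and pairs, and it splits into at most $4^{w'}$ cosets of $Y_i$. This lists the positions. It also allows us to compare rows and to apply permutations to them.

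A *marking* of $\tau=(a,(Z_1,f_1),\dots,(Z_j,f_j))$ consists of an ordering of $\mathrm{supp}(a)$ and an ordering of the orbits of each $Z_i$. There are at most $p!\,(w'!)^m$ markings. A marking defines a colored graph on $D$. The color of a vertex records its place in $\mathrm{supp}(a)$, if any, and the number of its orbit under each $Z_i$. The edges of color $i$ are the pairs of $M(Z_i)$.

Each edge color is a matching, so an isomorphism between connected components is determined by the image of one vertex. We can therefore test isomorphism of these graphs, and find generators of their automorphism groups, in polynomial time.

Fix a marking of $\tau$, and let $H$ be the automorphism group of its graph. Then $H$ fixes $a$ and is contained in every $\overline{Z_i}$. The subgroup $H\cap\bigcap_iZ_i$ fixes $\tau$ and has index at most $4^{w'm}$ in $H$. By (P4) we can list the orbit $\tau H$ and find generators of $H_\tau$.

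For each marking of $\tau'$, find an isomorphism $h$ from the graph of $\tau$ to the graph of that marking, if one exists, and look for $\tau'h^{-1}$ in $\tau H$. Every $g$ with $\tau g=\tau'$ carries the fixed marking to some marking of $\tau'$, and so lies in one of the cosets $Hh$. We thus obtain all such $g$ as a union of at most $p!\,(w'!)^m$ cosets of $H_\tau$. For $\tau'=\tau$, representatives of these cosets together with generators of $H_\tau$ generate $\Gamma_\tau$. ∎
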